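# Learning a mixture of linear classifiers from its first non-vanishing moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, De and Vijayaraghavan (2022) recover the parameters of a mixture of $k$ linear classifiers over $\mathcal N(0,I_n)$ in time roughly $n^{O(\log k)/\Delta^2}$, where $\Delta$ is the separation between the classifiers. We show that the exponent is governed by a different quantity. If every sub-mixture has an odd moment of order at most $\ell$ and norm at least $\gamma$, then the parameters can be recovered to accuracy $\varepsilon$ in time $\mathrm{poly}(n^\ell,1/\gamma,1/\Delta,1/\varepsilon)$. For the rotated sub-mixtures of any fixed mixture, this exponent is optimal among statistical query algorithms up to a constant factor. In particular, the exponent is $O(\log k)/\Gamma$ when no two classifiers are within $\Gamma$ of being *opposite*, however close they are to being equal. The main tool turns one non-vanishing low-order moment into information about moments of polynomially large order, for weights of either sign.

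**Keywords:** mixture models, linear classifier, method of moments, tensor trains

## 1. Introduction

When labeled data is pooled from several populations, each population may label by its own rule, and the record of which rule produced which label is often lost. Mixtures of linear classifiers (Sun et al., 2014) are a basic model of this situation for binary labels.

The model has unknown unit vectors $v_1,\dots,v_k\in\mathbb R^n$ and unknown weights $w_1,\dots,w_k\ge w_{\min}>0$ that sum to one. A sample is a pair $(x,\mathrm{sign}\langle v_j,x\rangle)$, where $x\sim\mathcal N(0,I_n)$ and the hidden index $j$ is drawn independently with probability $w_j$. The task is to estimate the weights and the vectors.

Two classifiers can be nearly equal or nearly opposite, and we keep these cases apart. Fix $0<\Delta\le\Gamma\le1$ such that, for all $i\ne j$,
$$\|v_i-v_j\|\ge\Delta\qquad\text{and}\qquad\|v_i+v_j\|\ge\Gamma .$$
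The choice $\Gamma=\Delta$ is the usual separation assumption. Under it, Chen, De and Vijayaraghavan (2022) give two algorithms, whose running times contain the factors $n^{O(\log k)/\Delta^2}$ and $(n/\Delta)^{O(k)}$. Both write down a moment tensor whose order is high enough to tell all the components apart.

We show that it is enough to write down a moment tensor that is *non-zero*. The components can then be told apart at polynomial cost. Nearly opposite classifiers cancel in the moments, while nearly equal ones do not. As a result, $\Gamma$ remains in the exponent and $\Delta$ enters only polynomially.

### 1.1. Our Results

Throughout, $n,k\ge2$ and $\varepsilon,\delta\in(0,1)$. An algorithm *learns the mixture* if, with probability at least $1-\delta$, it returns $\{\hat w_j,\hat v_j\}_{j\in[k]}$ with
$$\min_{\pi\in\mathrm{Perm}([k])}\Big(\max_j\|\hat v_j-v_{\pi(j)}\|+\max_j|\hat w_j-w_{\pi(j)}|\Big)\le\varepsilon .$$
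Our first result strengthens Theorem 1 of Chen et al. (2022).

**Theorem 1** *There is an algorithm that, given $k,\Delta,\Gamma,w_{\min},\varepsilon,\delta$, learns the mixture with time and sample complexity*
$$\log^2(2/\delta)\,\big(n^{O(\log k)/\Gamma}+\varepsilon^{-2}\big)\,\mathrm{poly}(n,1/\Delta,1/w_{\min}).$$

For example, take equal weights, $k=n$, $\Gamma=\Omega(1)$ and $\Delta=n^{-10}$. Theorem 1 gives time $n^{O(\log n)}$, whereas both earlier bounds are at least exponential in $n$. Even when $\Gamma=\Delta$, the exponent improves by a factor of $1/\Delta$, and $\varepsilon^{-2}$ is multiplied only by a fixed polynomial.

The next result strengthens their Theorem 2, since $s=k-1$ is always allowed.

**Theorem 2** *Suppose each $v_i$ has a negative inner product with at most $s$ of the other vectors. There is an algorithm that, given $s$ and the parameters above, learns the mixture with time and sample complexity*
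$$\log^2(2/\delta)\,\big((n/\Gamma)^{O(s)}+\varepsilon^{-2}\big)\,\mathrm{poly}(n,1/\Delta,1/w_{\min}).$$

Both are consequences of our main theorem. For $S\subseteq[k]$, let $T_d(S)=\sum_{j\in S}w_jv_j^{\otimes d}$. Call the mixture *$(\ell,\gamma)$-detectable* if every non-empty $S$ has $\|T_d(S)\|_F\ge\gamma$ for some odd $d\le\ell$.

**Theorem 3** *There is an algorithm that, given $\ell,\gamma,k,\Delta,w_{\min},\varepsilon,\delta$, learns every $(\ell,\gamma)$-detectable mixture with time and sample complexity*
$$\log^2(2/\delta)\,\big(\mathrm{poly}(n^\ell,1/\gamma)+\varepsilon^{-2}\big)\,\mathrm{poly}(n,1/\Delta,1/w_{\min}).$$

Theorem 3 of Chen et al. (2022) requires $\|\sum_ja_jv_j^{\otimes\ell}\|_F\ge\sigma\|a\|$ for *all* $a\in\mathbb R^k$, and its cost is polynomial in $n^\ell$ and $1/\sigma$. That inequality passes to order $\ell+1$ by applying it to each slice. It therefore implies $(\ell+1,\sigma w_{\min})$-detectability, and it allows $\Delta=\sigma/\ell$. So their theorem is a special case of ours.

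Detectability is much weaker than linear independence. Suppose, for instance, that $\langle v_i,v_j\rangle\ge-k^{-c}$ for all $i,j$ and a constant $c>0$. Let $\ell$ be the least odd integer with $\ell\ge2/c$. If $i$ is the heaviest index in $S$, then $\langle T_\ell(S),v_i^{\otimes\ell}\rangle\ge w_i/2$, so Theorem 3 gives polynomial time. This family allows $k/2$ coplanar vectors, whose tensor powers are linearly dependent at all orders below $k/2-1$.

**Optimality.** Fix any mixture, and let $\ell^*$ be the least order at which it is detectable. Its sub-mixtures, rotated arbitrarily in $\mathbb R^n$, are learned by Theorem 3 in time $n^{O(\ell^*)}$. A known lower bound implies that their statistical query (SQ) complexity is $n^{\Omega(\ell^*)}$; see Appendix A. We do not claim that the worst-case exponent in Theorem 1 is the best possible, and we have not optimized the polynomial factors.

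### 1.2. Overview of techniques

The algorithm alternates between finding a component and removing it.

**(i) Extracting one component.** This step needs no separation and allows weights of either sign. Write $\mathrm{dist}(u,v)=\min\{\|u-v\|,\|u+v\|\}$, which is a metric on unit vectors up to sign.

**Theorem 4** *For $\gamma,\theta\in(0,1]$ there is an explicit $\eta=1/\mathrm{poly}(n^\ell,k,1/\gamma,1/\theta)$ with the following property. Let $f(x)=\sum_{j=1}^ka_j\,\mathrm{sign}\langle v_j,x\rangle$, where the $v_j$ are unit vectors and $\sum_j|a_j|\le1$. Suppose $\|\sum_ja_jv_j^{\otimes d}\|_F\ge\gamma$ for some odd $d\le\ell$. Given samples $(x,Y)$ with $x\sim\mathcal N(0,I_n)$, $|Y|\le3$ and $\|\mathbb E[Y\mid x]-f(x)\|_{L^2}\le\eta$, the algorithm* FIND-COMPONENT *satisfies the following.*

1. *Its time and sample complexity are $\mathrm{poly}(n^\ell,k,1/\gamma,1/\theta,1/\delta)$.*
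2. *With probability at least $1-\delta$, its output list contains a unit vector $u$ with $\mathrm{dist}(u,v_j)\le\theta$ for some $j$ with $a_j\ne0$.*

Samples let us estimate $\Lambda(q)=\sum_ja_jq(v_j)$ for homogeneous polynomials $q$ of odd degree. We start from a low-degree $q$ of unit norm with $\Lambda(q)\approx\gamma$. We want a polynomial of very high degree and bounded norm that is still noticeably large at some $v_j$, because such a polynomial reveals the location of $v_j$. There are two obstacles.

First, multiplying $q(t)$ by $\|t\|^2$ raises the degree and preserves $\Lambda(q)$, but repeating this inflates the norm exponentially. We instead maintain a factorization $q=\sum_{i\le k}L_iR_i$, in which the tuples $L$ and $R$ have operator norm at most one. After multiplication by $\|t\|^2$, the value $\Lambda(q)$ is the trace of a matrix of rank at most $k$. Passing to its top $k$ singular vectors replaces the trace by the nuclear norm, which is at least as large. No signal is lost, whatever the signs of the $a_j$.

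Second, the polynomials have exponentially many coefficients. We store them as tensor trains with one site for each *coordinate* of $\mathbb R^n$. In this format the corresponding Hermite polynomial can be evaluated exactly, and $\Lambda$ has low rank across every cut. The low rank lets us compress after each step, almost preserving $\Lambda(q)$ and without increasing the operator norms.

**(ii) Recovering all the parameters.** Two steps of the tensor power method either reject a candidate or turn it into an accurate estimate of some $w_jv_j$. We subtract the components found so far from the label. What remains is a sub-mixture, so detectability lets us apply Theorem 4 again. A final joint iteration gives the rate $\varepsilon^{-2}$.

**Comparison to Prior work** Sun et al. (2014) recover the span of linearly independent classifiers, and Sedghi et al. (2016) recover linearly independent components in mixtures of generalized linear models. The closest work is Chen et al. (2022), from which we take the use of Hermite polynomials to access odd moments. Diakonikolas, Kane and Sun (2023) construct separated mixtures with vanishing low-order moments and deduce an SQ lower bound of $n^{\mathrm{poly}(1/\Delta)\log k}$. Theorem 3 is a converse to their method: a separated mixture can be hard only if some sub-mixture has nearly vanishing low-order moments.

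The idea of raising the order one step at a time, while projecting to $k$ dimensions, is due to Liu and Li (2022) and Diakonikolas and Kane (2024). Their analyses use non-negative weights, and their Hermite estimators have cost exponential in the order. Zheng (2026) and Diakonikolas et al. (2026) learn positive sums of ReLUs in fully polynomial time. In those settings the even moments are observable and positive semidefinite, whereas here only odd moments are observable. Our contribution is the nuclear norm invariant that replaces positivity, together with a compression step that respects it at polynomially large orders.

Several ingredients are standard. These are tensor trains and their orthogonalization (Oseledets, 2011), sweeps of local projections (White, 1992), and sequential sampling from a tensor train (Ferris and Vidal, 2012). The distribution in Lemma 13 is a discrete version of the coherent-state measurement used in quantum de Finetti theorems (Christandl et al., 2007).

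## 2. Preliminaries and Notation

We count real arithmetic operations and treat the singular value decomposition as a polynomial-time primitive. For matrices, $\|\cdot\|$ is the operator norm. For a multi-index $\beta$, write $t^\beta=\prod_ct_c^{\beta_c}$ and $\beta!=\prod_c\beta_c!$. The Hermite polynomials $\mathsf{He}_\beta(x)=\prod_c\mathsf{He}_{\beta_c}(x_c)$ are orthogonal under $\mathcal N(0,I_n)$, with $\mathbb E\,\mathsf{He}_\beta^2=\beta!$.

**Definition 5** *For real polynomials $q=\sum_\beta q_\beta t^\beta$ and $q'$, let $\langle q,q'\rangle_\circ=\sum_\beta\beta!\,q_\beta q'_\beta$. A* form *is a homogeneous polynomial. The norm of a form of degree $d$ is $\|q\|=\|q\|_\circ/\sqrt{d!}$. We write $[q]_d$ for the degree-$d$ homogeneous part of a polynomial $q$.*

The inner product $\langle\cdot,\cdot\rangle_\circ$ is a tensor product over the variables, and $q\mapsto[q]_d$ is an orthogonal projection for it. The norm of a form equals $\|Q\|_F$, where $Q$ is the symmetric tensor with $q(t)=\langle Q,t^{\otimes d}\rangle$. In particular it is rotation invariant. The forms $\phi_\beta=\sqrt{d!/\beta!}\;t^\beta$, for $|\beta|=d$, are an orthonormal basis for this norm.

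**Observation 6** *Let $q,q'$ be forms, let $q_1,\dots,q_n$ be forms of equal degree, and let $v$ be a unit vector. Then*
$$|q(v)|\le\|q\|,\qquad\|qq'\|\le\|q\|\,\|q'\|,\qquad\Big\|\sum_ct_cq_c\Big\|^2\le\sum_c\|q_c\|^2 .$$

**Proof** The first bound is Cauchy–Schwarz. For the others, the forms are represented by the tensors $Q\otimes Q'$ and $\sum_cQ_c\otimes e_c$, and symmetrization does not increase the Frobenius norm. ■

**Definition 7** *A tuple $L$ of forms of equal degree is* contractive *if $\|\sum_ib_iL_i\|\le\|b\|$ for every real vector $b$. For tuples of equal length, write $L\cdot R=\sum_iL_iR_i$.*

If $L$ is contractive, then $\|L(v)\|\le1$ for every unit vector $v$. The tuple $L\otimes t=(L_it_c)_{i,c}$ is contractive by Observation 6. So is $U^TL$ for every matrix with $\|U\|\le1$.

**Definition 8** *A* train *of width $D$ for a polynomial $q$ is an expression $q(t)=A_1(t_1)\cdots A_n(t_n)$. Each $A_c$ is a matrix of univariate polynomials with at most $D$ rows and columns, $A_1$ is a row, and $A_n$ is a column.*

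Let $A_c[h]$ be the coefficient matrix of $t_c^h$, so that $q_\beta=A_1[\beta_1]\cdots A_n[\beta_n]$. For a form of degree $d$ we may therefore discard all powers above $d$, and we always do so. All polynomials below are stored as trains.

**Observation 9** *The following operations on trains take polynomial time. Under linear combinations the widths add, and under products they multiply. Passing from $q$ to $[q]_d$ multiplies the width by at most $d+1$.*

**Proof** Use direct sums for linear combinations and Kronecker products for products. For $[q]_d$, attach to each matrix index a counter in $\{0,\dots,d\}$ that records the degree used so far. ■

A monomial has width one. The form $\langle u,t\rangle^d=d!\,\big[\prod_c\sum_{h\le d}(u_ct_c)^h/h!\big]_d$ has width at most $d+1$.

## 3. Extracting one component

This section proves Theorem 4. We use its notation and put $\Lambda(q)=\sum_ja_jq(v_j)$.

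> **Algorithm 1: FIND-COMPONENT**
>
> **Input:** $k,\ell,\gamma,\theta,\delta$ and samples $(x,Y)$. **Output:** a list of unit vectors.
>
> 1. Set $\kappa=\gamma/(2\sqrt k)$ and $m=\lceil16n/(\kappa\theta)^2\rceil$.
> 2. For each odd $d\le\ell$, estimate the vector $(\Lambda(\phi_\beta))_{|\beta|=d}$. Let $\hat\lambda$ be the estimate of largest norm, and put $p=\sum_\beta\hat\lambda_\beta\phi_\beta/\|\hat\lambda\|$.
> 3. Initialize the $k$-tuples $L=(1,0,\dots,0)$ and $R=(p,0,\dots,0)$.
> 4. Repeat $m$ times: raise the degrees of $L$ and $R$ (Lemma 11), compress $L$ against $R$, and compress $R$ against the new $L$ (Lemma 12).
> 5. Run the sampler of Lemma 13 on each non-zero entry of $L$, independently $\lceil4\kappa^{-2}\ln(2/\delta)\rceil$ times. Return all its outputs.

We first show that $\Lambda$ can be estimated at a cost polynomial in the degree.

**Lemma 10** *Suppose $|Y|\le3$ and $\|\mathbb E[Y\mid x]-f\|_{L^2}\le\eta$. Given a form $q$ of odd degree $d$ and width $D$, we can estimate $\Lambda(q)$ to within $(2d\eta+\tau)\|q\|$, with probability at least $1-\delta$, using $\mathrm{poly}(n,d,D)/(\delta\tau^2)$ time and samples.*

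**Proof** Let $q^H(x)=d!^{-1/2}\sum_\beta q_\beta\mathsf{He}_\beta(x)$, so that $\mathbb E\,q^H(x)^2=\|q\|^2$. Replacing each $t_c^h$ by $\mathsf{He}_h(x_c)$ in the train for $q$ gives a train for $\sqrt{d!}\,q^H$. Hence $q^H(x)$ can be evaluated in time $\mathrm{poly}(n,d,D)$.

For a unit vector $v$, the degree-$d$ Hermite component of $\mathrm{sign}\langle v,x\rangle$ is
$$c_d\,\frac{\mathsf{He}_d(\langle v,x\rangle)}{\sqrt{d!}}=c_d\sqrt{d!}\sum_{|\beta|=d}\frac{v^\beta\,\mathsf{He}_\beta(x)}{\beta!},\qquad c_d=\sqrt{\frac2\pi}\,\frac{\mathsf{He}_{d-1}(0)}{\sqrt{d!}} .$$
This is the calculation in Lemma 13 of Chen et al. (2022). It follows that $\mathbb E[f(x)q^H(x)]=c_d\Lambda(q)$. For $d=2h+1$,
$$c_d^2=\frac2{\pi d}\binom{2h}{h}4^{-h}\ge\frac2{\pi d^2},$$
so $|c_d|\ge1/(2d)$. Thus $Yq^H(x)/c_d$ has bias at most $2d\eta\|q\|$ and variance at most $36d^2\|q\|^2$. Average it over independent samples and apply Chebyshev's inequality. ■

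In the next two lemmas, a *$\tau$-query* takes a form $q$ of odd degree and returns $\Lambda(q)$ to within $\tau\|q\|$.

**Lemma 11 (Raising the degree)** *Let $L,R$ be contractive $k$-tuples of degrees $d,d'$, with $d+d'$ odd and with entries of width at most $D$. In polynomial time, using $\tau$-queries of degree $d+d'+2$, we can compute contractive $k$-tuples $L',R'$ of degrees $d+1,d'+1$, with entries of width at most $knD$, such that*
$$\Lambda(L'\cdot R')\ge\Lambda(L\cdot R)-2k^2n\tau .$$

**Proof** Consider the $kn\times kn$ matrix
$$N=\sum_{j=1}^ka_j\,\big(L(v_j)\otimes v_j\big)\big(R(v_j)\otimes v_j\big)^T .$$
It has rank at most $k$. Since $\|v_j\|=1$, its trace is $\Lambda(L\cdot R)$. Its entries are the values $\Lambda(L_it_c\,R_{i'}t_{c'})$, and these forms have norm at most one. Querying them gives $\hat N$ with $\|\hat N-N\|\le kn\tau$.

Let the columns of $U$ and $V$ be the top $k$ left and right singular vectors of $\hat N$. Put $L'=U^T(L\otimes t)$ and $R'=V^T(R\otimes t)$. These tuples are contractive and have the stated width. By Weyl's inequality,
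$$\Lambda(L'\cdot R')=\mathrm{tr}(U^TNV)\ge\sum_{i\le k}\sigma_i(\hat N)-k^2n\tau\ge\sum_{i\le k}\sigma_i(N)-2k^2n\tau .$$
As $N$ has rank at most $k$, the last sum is its nuclear norm, which is at least $\mathrm{tr}\,N$. ■

The next lemma restores the width. The new tuple need not be close to the old one. We only preserve contractivity and the number $\Lambda(L\cdot R)$.

**Lemma 12 (Compression)** *Let $L,R,d,d',D$ be as in Lemma 11. In polynomial time, using $\tau$-queries of degree $d+d'$, we can compute a contractive $k$-tuple $\tilde L$ of degree $d$, with entries of width at most $k(d+1)^2$, such that*
$$|\Lambda(\tilde L\cdot R)-\Lambda(L\cdot R)|\le2nk^3D^2\tau .$$

**Proof** For a row $X$ of $k$ polynomials, not necessarily homogeneous, define the linear functional $\Phi(X)=\sum_i\Lambda([X_i]_dR_i)$. We maintain a row $X=A_1(t_1)\cdots A_n(t_n)A_{n+1}$, where $A_{n+1}$ is a constant matrix, all matrix dimensions are at most $kD$, and all entries have degree at most $d$. We also maintain
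$$\Big\|\sum_ib_iX_i\Big\|_\circ\le\sqrt{d!}\,\|b\|\qquad\text{for all }b\in\mathbb R^k.\tag{1}$$
Initially $X=L$, written as the direct sum of the trains of its entries. Let $r=k(d+1)$. For $c=1,\dots,n$ in turn, we reduce the number of columns of $A_c$ to at most $r$ as follows.

*Orthogonalization.* Write $X=FG$, with $F=A_1\cdots A_c$ and $G=A_{c+1}\cdots A_{n+1}$. The Gram matrix $K_c$ of the entries of $F$ under $\langle\cdot,\cdot\rangle_\circ$ is computed by
$$K_0=1,\qquad K_c=\sum_hh!\,A_c[h]^TK_{c-1}A_c[h].$$
Write $K_c=E\Sigma E^T$, keeping only the positive eigenvalues. Replace $A_c$ by $A_cE\Sigma^{-1/2}$ and $A_{c+1}$ by $\Sigma^{1/2}E^TA_{c+1}$. This leaves $X$ unchanged, because $Fb$ is the zero polynomial for $b\in\ker K_c$. The entries $F_\alpha$ of $F$ are now orthonormal. Since $F$ and $G$ use disjoint variables, (1) gives $\sum_\alpha\|G_{\alpha i}\|_\circ^2=\|X_i\|_\circ^2\le d!$ for each $i$.

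*A low-rank matrix.* Let $G_{\alpha'}$ denote a row of $G$, and define $W_{\alpha\alpha'}=\Phi(F_\alpha G_{\alpha'})$. Then $\Phi(X)=\mathrm{tr}\,W$. Splitting the degree between the two factors gives
$$W_{\alpha\alpha'}=\sum_{j=1}^k\sum_{h=0}^d[F_\alpha]_h(v_j)\cdot\Big(a_j\sum_i[G_{\alpha'i}]_{d-h}(v_j)\,R_i(v_j)\Big).$$
Hence $W$ has rank at most $r$. Each entry of $W$ is the value of $\Lambda$ on the form $\sum_i[F_\alpha G_{\alpha'i}]_dR_i$, which has norm at most $k$ and polynomial width. Querying these forms gives $\hat W$ with $\|\hat W-W\|\le k^2D\tau$.

*Projection.* Let the columns of $U$ be the top $r$ left singular vectors of $\hat W$, or a full orthonormal basis if $\hat W$ has at most $r$ rows. Put $\Pi=UU^T$. Then
$$\|(I-\Pi)W\|\le\sigma_{r+1}(\hat W)+\|\hat W-W\|\le2k^2D\tau .$$
Replace $A_c$ by $A_cU$ and $A_{c+1}$ by $U^TA_{c+1}$. The new row is $F\Pi G$, and $\Phi(F\Pi G)=\mathrm{tr}(\Pi W)$. So $\Phi$ changes by at most $kD\cdot2k^2D\tau$.

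The map $FG\mapsto F\Pi G$ applies the same orthogonal projection to every entry of $X$. It is the projection onto the span of the entries of $FU$ in the variables $t_1,\dots,t_c$, tensored with the identity in the other variables. Therefore (1) is preserved.

Later steps do not change $A_1,\dots,A_c$. After step $n$, every entry of $X$ has width at most $r$. Return $\tilde L=([X_i]_d)_i$. It is contractive by (1), its entries have width at most $r(d+1)$, and $\Lambda(\tilde L\cdot R)=\Phi(X)$. Summing the $n$ changes of $\Phi$ gives the error bound. ■

It remains to locate a point at which a form of high degree is large.

**Lemma 13** *Let $\kappa,\theta\in(0,1]$, and let $q\ne0$ be a form of degree $m\ge16n/(\kappa\theta)^2$ and width $D$, with $\|q\|\le1$. There is a sampler that runs in time $\mathrm{poly}(n,m,D)$ and returns at most two unit vectors. For every unit vector $v$ with $|q(v)|\ge\kappa$, with probability at least $\kappa^2/4$ some returned vector $u$ has $\mathrm{dist}(u,v)\le\theta$.*

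**Proof** Let $\rho\ge0$ be distributed according to the Gauss–Laguerre quadrature rule with $m+1$ nodes, so that $\mathbb E\rho^h=h!$ for $h\le m$. This rule is obtained from one eigendecomposition. Let $\omega$ be an independent uniform $(m+1)$-st root of unity, and let $\mu$ be the law of $\zeta=\sqrt\rho\,\omega$. It has $(m+1)^2$ atoms, and $\mathbb E[\zeta^h\bar\zeta^{h'}]=h!\,\mathbb 1_{h=h'}$ for $0\le h,h'\le m$. Thus, for $z\sim\mu^{\otimes n}$ and real forms $q',q''$ of degree $m$,
$$\mathbb E\big[q'(z)\overline{q''(z)}\big]=\langle q',q''\rangle_\circ .\tag{2}$$

The sampler draws $z$ with probability proportional to $|q(z)|^2\mu^{\otimes n}(z)$. It normalizes and returns whichever of $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$ are non-zero. To draw $z$, take the train $q=A_1\cdots A_n$ and compute $B_{n+1}=1$ and $B_c=\mathbb E[A_c(\zeta)B_{c+1}A_c(\zeta)^*]$. The total weight of a prefix $(z_1,\dots,z_c)$ is $\mu(z_1)\cdots\mu(z_c)\,FB_{c+1}F^*$, where $F=A_1(z_1)\cdots A_c(z_c)$. So the coordinates can be drawn one at a time.

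For the analysis, expectations are over $z\sim\mu^{\otimes n}$. Put $z_\parallel=\sum_cv_cz_c$ and $z_\perp=z-z_\parallel v$. For a unit vector $e\perp v$, the form $\langle v,t\rangle^{m-1}\langle e,t\rangle$ has squared norm $1/m$ by rotation invariance. So (2) gives
$$\mathbb E|z_\parallel|^{2m}=m!,\qquad\mathbb E\big[q(z)\overline{z_\parallel^m}\big]=m!\,q(v),\qquad\mathbb E\big[|z_\parallel|^{2m-2}\|z_\perp\|^2\big]=m!\,\frac{n-1}m .$$
Let $\mathcal G$ be the event $\|z_\perp\|<\theta|z_\parallel|/2$. The third identity implies
$$\mathbb E\big[|z_\parallel|^{2m}\mathbb 1_{\mathcal G^c}\big]\le m!\,\frac{4n}{m\theta^2}\le m!\,\frac{\kappa^2}4 .$$
Split the second identity over $\mathcal G$ and $\mathcal G^c$, and apply Cauchy–Schwarz to each part. Since $\mathbb E|q(z)|^2\le m!$,
$$m!\,\kappa\le\sqrt{m!\;\mathbb E[|q(z)|^2\mathbb 1_{\mathcal G}]}+m!\,\kappa/2 .$$
Hence $\mathbb E[|q(z)|^2\mathbb 1_{\mathcal G}]\ge(\kappa^2/4)\,\mathbb E|q(z)|^2$, and the sampled point lies in $\mathcal G$ with probability at least $\kappa^2/4$.

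On $\mathcal G$, some $b\in\{\mathrm{Re}\,z,\mathrm{Im}\,z\}$ has $|\langle b,v\rangle|\ge|z_\parallel|/\sqrt2>0$. Its component orthogonal to $v$ has norm at most $\|z_\perp\|$. The angle between $b$ and the line of $v$ therefore has tangent at most $\theta$, so $\mathrm{dist}(b/\|b\|,v)\le\theta$. ■

**Proof of Theorem 4.** With $\kappa$ and $m$ as in Algorithm 1, put
$$D=kn\max\{n^\ell,\;k(m+\ell+1)^2\},\qquad\tau=\frac{\gamma}{16\,mnk^3D^2},\qquad\eta=\frac{\tau}{4(2m+\ell)} .$$
The form $p$ has at most $n^\ell$ monomials. By Lemmas 11 and 12, the entries of $L$ and $R$ have width at most $D/(kn)$ at the start of every round, and at most $D$ during it. The algorithm thus makes $\mathrm{poly}(n^\ell,k,m)$ queries, each of polynomial width and of odd degree at most $2m+\ell$. Answer each one by Lemma 10, with fresh samples and sampling tolerance $\tau/2$. Within the stated complexity, all answers are valid for $\tau$-queries with probability at least $1-\delta/2$. Assume that they are.

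In Step 2, the vector $(\Lambda(\phi_\beta))_{|\beta|=d}$ has norm $\|\sum_ja_jv_j^{\otimes d}\|_F$ and is estimated to within $n^{\ell/2}\tau\le D\tau$. Hence $\|p\|=1$ and
$$\Lambda(p)\ge\|\hat\lambda\|-D\tau\ge\gamma-2D\tau .$$
The initial tuples are contractive. Each round preserves contractivity and lowers $\Lambda(L\cdot R)$ by at most $2k^2n\tau+4nk^3D^2\tau\le6nk^3D^2\tau$. After $m$ rounds, $L$ has degree $m$ and
$$\sum_ja_j\langle L(v_j),R(v_j)\rangle=\Lambda(L\cdot R)\ge\gamma-8mnk^3D^2\tau=\gamma/2 .$$
Since $\sum_j|a_j|\le1$ and $\|R(v_j)\|\le1$, some $j$ with $a_j\ne0$ has $\|L(v_j)\|\ge\gamma/2$. Some entry of $L$ then satisfies $|L_i(v_j)|\ge\kappa$ and $\|L_i\|\le1$. By Lemma 13, Step 5 misses $v_j$ with probability at most $\delta/2$. ■

## 4. Estimating the parameters of the mixture

We now prove Theorems 1–3. The first two claims bound the order at which a mixture is detectable.

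**Claim 14** *Let $\ell$ be the least odd integer with $\ell\ge\log_2(4k)/\Gamma$. Then the mixture is $(\ell,\,6^{-\ell}w_{\min}/2)$-detectable.*

**Proof** Fix a non-empty $S$, and let $i$ be its heaviest index. Put $\chi=1-\Gamma^2/2\in[1/2,1)$, so that $\langle v_i,v_j\rangle\ge-\chi$ for all $j$. Let $C_\ell$ be the Chebyshev polynomial of degree $\ell$, and define the odd polynomial $P(y)=C_\ell(y/\chi)/C_\ell(1/\chi)$.

For $y\ge1$ we have $C_\ell(y)\ge\frac12(y+\sqrt{y^2-1})^\ell$. Since $1/\chi\ge1+\Gamma^2/2$,
$$C_\ell(1/\chi)\ge\tfrac12(1+\Gamma)^\ell\ge\tfrac12\,2^{\Gamma\ell}\ge2k .$$
Thus $P(1)=1$ and $P\ge-1/(2k)$ on $[-\chi,1]$. It follows that $\sum_{j\in S}w_jP(\langle v_i,v_j\rangle)\ge w_i/2$.

The left side equals $\sum_dP_d\langle T_d(S),v_i^{\otimes d}\rangle$, where the $P_d$ are the coefficients of $P$. By the three-term recurrence, the absolute values of the coefficients of $C_\ell$ sum to at most $3^\ell$, so $\sum_d|P_d|\le6^\ell$. Hence $\|T_d(S)\|_F\ge6^{-\ell}w_i/2$ for some odd $d\le\ell$. ■

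**Claim 15** *Under the hypothesis of Theorem 2, the mixture is $(2s+1,\,(\Gamma^2/2)^sw_{\min})$-detectable.*

**Proof** Fix a non-empty $S$ and $i\in S$. For each $j\in S$ with $\langle v_i,v_j\rangle<0$, let $u_j$ be the unit vector along $v_i-\langle v_i,v_j\rangle v_j$. Then $\langle u_j,v_j\rangle=0$ and
$$\langle u_j,v_i\rangle^2=1-\langle v_i,v_j\rangle^2\ge1+\langle v_i,v_j\rangle\ge\Gamma^2/2 .$$
The form $q(t)=\langle v_i,t\rangle\prod_j\langle u_j,t\rangle^2$ has odd degree $d\le2s+1$ and norm at most one. It is non-negative at every $v_j$ with $j\in S$. Therefore $\|T_d(S)\|_F\ge\sum_{j\in S}w_jq(v_j)\ge w_i(\Gamma^2/2)^s$. ■

Next we give two local procedures, both of which use the original labels. Write $b_j=w_jv_j$. An estimate of $b_j$ yields estimates of both $w_j$ and $v_j$, because non-zero vectors satisfy
$$\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|\le\frac{2\|b-b'\|}{\|b\|}.\tag{3}$$

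Let $\nu_0=w_{\min}\Delta^2/1000$. For $0<\nu\le\nu_0$, let $M$ be the least even integer with $M\ge100\ln(1/\nu)/\Delta^2$. Then $M\le\nu^{-2}$ and $k\le1/\nu$. For unit vectors we have $|\langle u,u'\rangle|=1-\mathrm{dist}(u,u')^2/2$, and hence
$$\mathrm{dist}(u,u')\ge\Delta/2\ \implies\ |\langle u,u'\rangle|^{M-1}\le e^{-(M-1)\Delta^2/8}\le\nu^{12},\tag{4}$$
$$\mathrm{dist}(u,u')\le\Delta/10\ \implies\ \langle u,u'\rangle^M\ge e^{-M\Delta^2/199}\ge\nu .\tag{5}$$
For a unit vector $u$, define
$$\psi(u)=\sum_j\langle v_j,u\rangle^M\,b_j .$$
Its $c$-th coordinate is $\sum_jw_jq(v_j)$ for the form $q(t)=\langle u,t\rangle^Mt_c$. This form has odd degree, norm at most one and width at most $M+1$. By Lemma 10 with $\eta=0$, we can estimate $\psi(u)$ to within $\xi$, with failure probability $\delta$, at cost $\mathrm{poly}(n,M)/(\delta\xi^2)$.

The procedure $\mathrm{POLISH}_\nu(u)$ computes an estimate $\hat\psi$ of $\psi(u)$ to within $\nu^{12}$. It rejects if $\|\hat\psi\|<\nu^2$. Otherwise it returns an estimate of $\psi(\hat\psi/\|\hat\psi\|)$ to within $\nu^{12}$.

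**Lemma 16** *Let $u$ be any unit vector, let $j$ minimize $\mathrm{dist}(u,v_j)$, and suppose both estimates have the stated accuracy. If $\mathrm{dist}(u,v_j)\le\Delta/10$, then $\mathrm{POLISH}_\nu(u)$ does not reject. Whenever it does not reject, its output is within $\nu^{10}$ of $b_j$.*

**Proof** Every other component is at distance at least $\Delta/2$ from $u$. By (4), $\|\hat\psi-\lambda v_j\|\le2\nu^{12}$, where $\lambda=w_j\langle v_j,u\rangle^M\ge0$. If $\mathrm{dist}(u,v_j)\le\Delta/10$, then (5) gives $\lambda\ge w_{\min}\nu\ge1000\nu^2$, and the procedure does not reject.

Suppose it does not reject. Then $\lambda>0$, and by (3) the vector $u'=\hat\psi/\|\hat\psi\|$ satisfies $\|u'-v_j\|\le4\nu^{10}$. Hence $1-\langle u',v_j\rangle^M\le8M\nu^{20}\le8\nu^{18}$. Applying (4) to $u'$ shows that the output is within $8\nu^{18}+2\nu^{12}\le\nu^{10}$ of $b_j$. ■

Once every component is known approximately, the error can be halved without increasing $M$.

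**Lemma 17** *Suppose $\|\hat b_j-b_j\|\le\xi\le\nu^{10}$ for all $j$. Let $u_j=\hat b_j/\|\hat b_j\|$, and let $\hat\psi_i$ be within $\xi/4$ of $\psi(u_i)$. Then*
$$\hat b_i'=\hat\psi_i-\sum_{j\ne i}\langle u_j,u_i\rangle^M\,\hat b_j$$
*is within $\xi/2$ of $b_i$ for every $i$.*

**Proof** By (3), $\|u_j-v_j\|\le\xi/\nu\le\Delta/4$. The $i$-th term of $\psi(u_i)$ differs from $b_i$ by at most $M(\xi/\nu)^2\le\nu^6\xi$. For $j\ne i$, the bound (4) applies to both $(v_j,u_i)$ and $(u_j,u_i)$. By the mean value theorem,
$$\big\|\langle v_j,u_i\rangle^Mb_j-\langle u_j,u_i\rangle^M\hat b_j\big\|\le w_jM\nu^{12}\,\xi/\nu+\nu^{12}\xi .$$
These terms sum to at most $(\nu^9+\nu^{11})\xi$. The total error is at most $(\frac14+\nu^6+\nu^9+\nu^{11})\xi\le\xi/2$. ■

> **Algorithm 2: LEARN-MIXTURE**
>
> **Input:** $\ell,\gamma,k,\Delta,w_{\min},\varepsilon$ and samples $(x,y)$. **Output:** estimates of $b_1,\dots,b_k$.
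>
> 1. Let $\eta$ be given by Theorem 4 for $\theta=\Delta/10$. Put $\nu=\min\{\nu_0,\eta\}$ and $\mathcal B=\emptyset$.
> 2. Repeat until $|\mathcal B|=k$, at most $k$ times:
>    - Run FIND-COMPONENT with the labels $Y=y-\sum_{\hat b\in\mathcal B}\|\hat b\|\,\mathrm{sign}\langle\hat b,x\rangle$.
>    - Apply $\mathrm{POLISH}_\nu$ to each returned vector in turn. Add an output to $\mathcal B$ if its direction has $\mathrm{dist}$ at least $\Delta/2$ from every direction already in $\mathcal B$.
> 3. Put $\xi_h=2^{-h}\nu_0^{10}$, and let $J\ge0$ be least with $\xi_J\le\varepsilon w_{\min}/9$. For $h=1,\dots,J$, update all of $\mathcal B$ by Lemma 17 with parameters $\nu_0$ and $\xi_{h-1}$. Return $\mathcal B$.

**Proof of Theorem 3.** We have $k\le1/w_{\min}$ and $1/\nu\le\mathrm{poly}(n^\ell,1/\gamma,1/\Delta,1/w_{\min})$. Step 2 makes polynomially many calls, each with fresh samples. Choose their failure probabilities to sum to at most $1/20$. The cost of Step 2 is then $\mathrm{poly}(n^\ell,1/\gamma,1/\Delta,1/w_{\min})$. Assume that no call fails.

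We claim that the elements of $\mathcal B$ are always within $\nu^{10}$ of distinct vectors $b_j$, and that every iteration enlarges $\mathcal B$. By Lemma 16 and (3), every polished output is within $\nu^{10}$ of some $b_j$, and its direction is within $\nu^9$ of $v_j$. Since $2\nu^9<\Delta/2$, an output is added exactly when its component is new.

Let $S\ne\emptyset$ be the set of components not yet found. For unit vectors $u,v$ at angle $\vartheta$,
$$\|\mathrm{sign}\langle u,x\rangle-\mathrm{sign}\langle v,x\rangle\|_{L^2}^2=4\vartheta/\pi\le2\|u-v\| .$$
Therefore $|Y|\le3$ and
$$\Big\|\mathbb E[Y\mid x]-\sum_{j\in S}w_j\,\mathrm{sign}\langle v_j,x\rangle\Big\|_{L^2}\le k\nu^{10}+\sqrt{2\nu^9}\le\nu\le\eta .$$
By detectability, Theorem 4 applies with $a_j=w_j\mathbb 1_{j\in S}$. Its list contains a vector at distance at most $\Delta/10$ from some $v_j$ with $j\in S$. By Lemma 16, this component is added. This proves the claim, so Step 2 finds all $k$ components.

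In round $h$ of Step 3, allow failure probability $2^{h-J}/40$. These probabilities sum to at most $1/20$. Round $h$ costs $\mathrm{poly}(n,1/\Delta,1/w_{\min})$ times
$$2^{J-h}\xi_h^{-2}=2^{h-J}\xi_J^{-2}.$$
If $J\ge1$, then $\xi_J\ge\varepsilon w_{\min}/18$. So Step 3 costs $\varepsilon^{-2}\mathrm{poly}(n,1/\Delta,1/w_{\min})$ in total. By Lemma 17, with overall probability at least $0.9$, the output matches $\{b_j\}$ to within $\varepsilon w_{\min}/9$. A run that exceeds the time bound, or does not produce $k$ vectors, returns $k$ arbitrary vectors.

To raise the confidence we use Claim 24 of Chen et al. (2022). It states that if a procedure returns a point of a metric space within $\xi$ of a target with probability at least $0.9$, then $O(\log(2/\delta))$ independent runs and $O(\log^2(2/\delta))$ distance evaluations yield a point within $3\xi$ with probability at least $1-\delta$. Apply it to multisets of $k$ vectors under the bottleneck matching distance, which is computable in polynomial time.

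After relabeling, we obtain $\|\hat b_j-b_j\|\le\varepsilon w_{\min}/3$ for all $j$. Return $\hat w_j=\|\hat b_j\|$ and $\hat v_j=\hat b_j/\|\hat b_j\|$. Their errors are at most $\varepsilon/3$ and, by (3), $2\varepsilon/3$. ■

**Proof of Theorem 1.** Apply Theorem 3 with the parameters of Claim 14. Here $\ell=O(\log k)/\Gamma$. Since $n\ge2$, we have $1/\gamma\le2n^{3\ell}/w_{\min}$. ■

**Proof of Theorem 2.** Apply Theorem 3 with the parameters of Claim 15. Here $n^\ell=n^{2s+1}$ and $1/\gamma\le(n/\Gamma)^{2s}/w_{\min}$. ■

## References

A. Chen, A. De, and A. Vijayaraghavan. Algorithms for learning a mixture of linear classifiers. In *ALT*, 2022.

M. Christandl, R. König, G. Mitchison, and R. Renner. One-and-a-half quantum de Finetti theorems. *Communications in Mathematical Physics*, 273, 2007.

I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

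I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

I. Diakonikolas, D. M. Kane, and Y. Sun. SQ lower bounds for learning mixtures of linear classifiers. In *NeurIPS*, 2023. arXiv:2310.11876.

A. J. Ferris and G. Vidal. Perfect sampling with unitary tensor networks. *Physical Review B*, 85, 2012.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5), 2011.

H. Sedghi, M. Janzamin, and A. Anandkumar. Provable tensor methods for learning mixtures of generalized linear models. In *AISTATS*, 2016.

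Y. Sun, S. Ioannidis, and A. Montanari. Learning mixtures of linear classifiers. In *ICML*, 2014.

S. R. White. Density matrix formulation for quantum renormalization groups. *Physical Review Letters*, 69, 1992.

Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

## Appendix A. Optimality of the exponent

An SQ algorithm sees the data only through expectations of $[-1,1]$-valued functions, each returned to within a tolerance. Our algorithm uses samples only through Lemma 10, which estimates means of functions with bounded second moment. After truncating these functions, it is an SQ algorithm of polynomially related complexity. We use the following lower bound of Diakonikolas et al. (2021), in the form given by Diakonikolas, Kane and Sun (2023, Section 3).

**Fact 18** *Let $n_0\le n^{1/3}$, and let $g:\mathbb R^{n_0}\to[-1,1]$ be orthogonal under the standard Gaussian to all polynomials of degree less than $\ell$. Let $x\sim\mathcal N(0,I_n)$ and $y\in\{\pm1\}$. Suppose an SQ algorithm distinguishes the case where $y$ is uniform and independent of $x$ from the case where $\mathbb E[y\mid x]=g(Ux)$, for an unknown $U\in\mathbb R^{n_0\times n}$ with orthonormal rows. Then it makes $2^{n^{\Omega(1)}}$ queries or uses tolerance $n^{-\Omega(\ell)}$.*

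Fix a mixture in $\mathbb R^{n_0}$ with $\Delta>0$. Let $\ell^*$ be the least $\ell$ for which it is $(\ell,\gamma)$-detectable for some $\gamma>0$. By Claim 15, $\ell^*\le2k-1$. Let $\mathcal F_n$ consist of all its non-empty sub-mixtures, with weights renormalized, under all linear isometric embeddings into $\mathbb R^n$.

**Proposition 19** *Let $\varepsilon>0$ be sufficiently small, depending on the fixed mixture, and let $n\to\infty$. The family $\mathcal F_n$ can be learned in time $n^{O(\ell^*)}$. Every SQ algorithm that learns it makes $2^{n^{\Omega(1)}}$ queries or uses tolerance $n^{-\Omega(\ell^*)}$.*

**Proof** Detectability, separation and the lower bound on the weights are inherited by every member of $\mathcal F_n$. So the upper bound follows from Theorem 3, whose proof also covers a single component.

By minimality of $\ell^*$, some non-empty $S$ has $T_d(S)=0$ for all odd $d<\ell^*$, and then $T_{\ell^*}(S)\ne0$. Let $g$ be the conditional mean of the label under this sub-mixture. It is odd almost everywhere. By the Hermite expansion in the proof of Lemma 10, it is non-zero and orthogonal to all polynomials of degree less than $\ell^*$.

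A learner now solves the testing problem of Fact 18. Run it, form the function $\hat g=\sum_j\hat w_j\,\mathrm{sign}\langle\hat v_j,\cdot\rangle$, and clip it to $[-1,1]$. In the second case, for small $\varepsilon$, $\hat g$ is within $\|g\|_{L^2}/2$ of $g(U\cdot)$ in $L^2$, so $\mathbb E[y\hat g(x)]\ge\|g\|_{L^2}^2/2$. In the first case this expectation is zero. One further query, with tolerance independent of $n$, distinguishes the two. ■
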